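# On Lipschitz Corrections of Controls in Problems with Final Point Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the control that restores a slightly violated final point equality can be chosen as a Lipschitz function, in $L^1$, of the control being corrected. We prove that it can, for every compact control set, when the dynamics are $C^1$ in the state and Lipschitz in the control and a linearized controllability condition holds. The control is changed only on a set whose measure is at most proportional to the violation. Under a Mangasarian–Fromovitz type condition, final point and pathwise inequalities can be restored locally in the same way. The main tool is an approximate Lyapunov convexity theorem in which the set is a Lipschitz function of the integrand. An example shows that variations taken from a compact family cannot, in general, give even a continuous correction with a linear estimate.**

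## I. INTRODUCTION

Consider the control system and the constraints

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e. in }[0,1], \tag{1}$$

$$h(x(1))=0, \tag{2}$$

$$g_i(x(t))\le 0\quad \forall\,t\in T_i,\quad i=1,\dots,r. \tag{3}$$

Here $U\subset\mathbb R^m$ is any nonempty compact set, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, the maps $h:\mathbb R^n\to\mathbb R^k$ and $g_i:\mathbb R^n\to\mathbb R$ are $C^1$, and the sets $T_i\subset[0,1]$ are closed. The choice $T_i=\{1\}$ gives a final point inequality, and $T_i=[0,1]$ gives a state constraint.

Frankowska [1] derived second-order optimality conditions for such control sets from an implicit function theorem on the metric space of controls. It says that, near a feasible control with a suitably controllable linearization, each control $u$ admits a correction $\tilde u$ with

$$h(x_{\tilde u}(1))=0,\qquad \|\tilde u-u\|_1\le C\,|h(x_u(1))|, \tag{4}$$

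where $x_u$ is the trajectory of $u$. The estimate rests on the inverse mapping theorem of [2] and was developed further in [3]. It gives no information on how $\tilde u$ varies with $u$.

Our question is whether $u\mapsto\tilde u$ can be made Lipschitz. This would mean that restoring feasibility amplifies an error in the control by at most a fixed factor, and that the feasible set is locally a Lipschitz retract of the space of controls.

The difficulty comes from the lack of structure of $U$, which leaves needle variations as the only general tool. The effect of a needle depends on the values it erases. On a small set these values may be arbitrary, however close $u$ is to the reference control. So the support of the needle must be adapted to $u$, and it must move in a Lipschitz way, with a constant that stays bounded as the needle shrinks.

For convex $U$, Dontchev [4] obtained controls that depend continuously and calmly on the target. For affine systems with unbounded controls, continuous corrections underlie the homotopy lifting theorems of [5], [6]. Sets chosen by Lyapunov's theorem are a standard support for needle variations [7]. Fryszkowski [8] and Bressan and Colombo [9] made such sets depend continuously on a parameter, without a modulus of continuity. Uniform retractions onto a measure algebra were recently constructed in [10], where the constraint is pointwise rather than integral. To our knowledge, neither a Lipschitz form of (4) for general $U$ nor the Lipschitz form of Lyapunov's theorem proved below was known.

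Section II fixes the notation and Section III states the results on corrections. The Lyapunov type theorem occupies Section IV, which uses no control theory. The remaining proofs are in Section V.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $B$ for the closed unit ball of $\mathbb R^k$, and $s^+=\max\{s,0\}$. Integrals without limits are over $[0,1]$.

Let $\mathcal U$ be the set of measurable $u:[0,1]\to U$ with the $L^1$ distance. Let $\mathcal M$ be the set of measurable subsets of $[0,1]$, modulo null sets, with the distance $|E\triangle E'|$. The word *Lipschitz* always refers to these distances. We also use

$$d_0(u,v):=|\{t:u(t)\ne v(t)\}|,$$

so that $\|u-v\|_1\le d_0(u,v)\operatorname{diam}U$.

For an integrable $\theta\ge0$ on $[0,1]$ and $0\le s\le\|\theta\|_1$, put $\theta^{[s]}:=\theta\,1_{[0,\tau]}$, where $\tau$ is such that $\|\theta^{[s]}\|_1=s$. In the same way, $E^{[s]}$ is the initial part of measure $s$ of a set $E$.

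*Lemma 1:* $\|\theta^{[s]}-\vartheta^{[s']}\|_1\le2\|\theta-\vartheta\|_1+|s-s'|$.

*Proof.* Let $\tau$ be as above. Then $\|\theta^{[s]}-\vartheta1_{[0,\tau]}\|_1\le\|\theta-\vartheta\|_1$ and

$$\|\vartheta1_{[0,\tau]}-\vartheta^{[s']}\|_1=\Big|\int_0^\tau\vartheta-s'\Big|\le\|\theta-\vartheta\|_1+|s-s'|.\qquad\square$$

## III. MAIN RESULTS

We impose the following assumptions on $f$.

- (H1) There is $\gamma>0$ with $|f(x,v)|\le\gamma(1+|x|)$ on $\mathbb R^n\times U$.
- (H2) $f$ and its partial derivative $f_x$ are continuous.
- (H3) $f(x,\cdot)$ is Lipschitz on $U$, uniformly for $x$ in bounded sets.

The first two are those of [1, Theorem 4]. The third holds whenever $f\in C^1$.

Set $G(u):=h(x_u(1))$. Along $u\in\mathcal U$ consider the linear system

$$\dot y=f_x(x_u,u)\,y+f(x_u,v)-f(x_u,u),\quad y(0)=0,\quad v\in\mathcal U. \tag{5}$$

Its reachable set $R^L_u(1)$ at time $1$ is convex and compact by Aumann's theorem [11]. Define

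$$\mathcal A(u):=h'(x_u(1))\,R_u^L(1),\qquad \mathcal U_\rho:=\{u\in\mathcal U:\rho B\subset\mathcal A(u)\}.$$

The qualification condition of [1] at a control $\bar u$ is

$$0\in\operatorname{Int}\mathcal A(\bar u). \tag{6}$$

It implies that $\mathcal U_\rho$ is a neighborhood of $\bar u$ for all small $\rho>0$ (see Section V).

*Theorem 1:* Assume (H1)–(H3), and let $\rho>0$ and $\kappa>1/\rho$. There exist $\varepsilon>0$ and a Lipschitz map

$$\Psi:\{(u,c)\in\mathcal U_\rho\times\mathbb R^k:\ |c-G(u)|\le\varepsilon\}\to\mathcal U$$

such that

$$G(\Psi(u,c))=c,\qquad d_0(\Psi(u,c),u)\le\kappa\,|c-G(u)|. \tag{7}$$

In particular, if $G(\bar u)=0$ and (6) holds, then near $\bar u$ the control $\tilde u=\Psi(u,0)$ satisfies (4) and is a Lipschitz function of $u$.

*Remark 1:* (a) The constants are uniform on the whole of $\mathcal U_\rho$, which is in general not compact.

(b) The threshold $1/\rho$ cannot be lowered. For $\dot x=u\in[-1,1]$ and $h(x)=x$, the zero control belongs to $\mathcal U_1$. Moving its final point by $s$ requires a change on a set of measure at least $|s|$.

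(c) Condition (6) is necessary for (7) to hold at $u=\bar u$ for all $c$ near $G(\bar u)$. Indeed, if (6) fails, some unit vector $e$ satisfies $\langle e,\cdot\rangle\le0$ on $\mathcal A(\bar u)$. Taking $c=G(\bar u)+se$ with $s\downarrow0$, Lemma 4 below gives $s\le o(s)$.

(d) If $U$ is convex and $f$ is affine in the control, a local Lipschitz correction is easily obtained from convex combinations of $u$ with finitely many fixed controls. No such operation is available for a general $U$.

We now add the inequalities (3). The total violation of the constraints is

$$q(u):=|G(u)|+\max\{g_i(x_u(t))^+:\ t\in T_i,\ 1\le i\le r\},$$

and the feasible set is $\mathcal F:=\{u\in\mathcal U:q(u)=0\}$.

*Theorem 2:* Assume (H1)–(H3). Let $\bar u\in\mathcal F$ satisfy (6) and have trajectory $\bar x$. Suppose that some solution $\bar y$ of (5) along $\bar u$ satisfies $h'(\bar x(1))\bar y(1)=0$ and

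$$g_i'(\bar x(t))\,\bar y(t)<0\quad\text{whenever }t\in T_i\text{ and }g_i(\bar x(t))=0. \tag{8}$$

Then there exist a neighborhood $\mathcal N$ of $\bar u$ in $\mathcal U$, a constant $C$, and a Lipschitz map $S:\mathcal N\to\mathcal F$ with $d_0(S(u),u)\le C\,q(u)$. In particular, $S$ fixes every point of $\mathcal N\cap\mathcal F$.

When all $T_i=\{1\}$, the hypotheses on $\bar u$ mean, by separation, that $\bar u$ does not satisfy the abnormal maximum principle. Note that (8) excludes a state constraint that is active at $t=0$.

For linear systems the retraction is global.

*Corollary 1:* Let $f(x,v)=Ax+b(v)$ with $b$ Lipschitz, let $h$ be affine, and assume $0\in\operatorname{Int}G(\mathcal U)$. Then $G^{-1}(0)$ is a Lipschitz retract of $\mathcal U$.

The corrections that we construct may oscillate on very fine scales. The next two examples show that this is unavoidable.

*Example 1:* Let $U=[-1,1]$, $\dot x=u^2$, $x_0=0$, $h(x)=x-\frac12$ and $\bar u=1_{[1/2,1]}$. Then (6) holds. Let $S$ be a continuous map from a neighborhood of $\bar u$ into $G^{-1}(0)$ that fixes the feasible controls. We claim that, for every large even $N$, it does not preserve the class of controls that are constant on the $N$ cells of the uniform grid.

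For $z$ in the unit ball of $\mathbb R^{N/2+1}$, let $u_z$ equal $z_j$ on the $j$th cell for $j\le N/2+1$, and $1$ on the other cells. Then $\|u_z-\bar u\|_1\le(1+\sqrt N)/N$, and $u_z$ is feasible when $|z|=1$. The means of $S(u_z)$ on the first $N/2+1$ cells therefore define a continuous map of the ball which is the identity on the sphere. By Brouwer's theorem this map vanishes at some $z$. If that $S(u_z)$ were constant on each cell, we would have $G(S(u_z))\le-1/N$, a contradiction.

*Example 2:* Let $\beta:[0,1]\to\mathbb R^2$ be the von Koch curve. It is continuous, and $|\beta(s)-\beta(s')|\ge b_0|s-s'|^\alpha$ for some $b_0>0$ and $\alpha=\log3/\log4$. Put $\Gamma(s)=(s,\beta(s))$ and $U=\Gamma([0,1])\subset\mathbb R^3$. Consider $\dot x=u_1$, $x_0=0$, $h(x)=x-\frac12$. Let $\bar u=\Gamma(0)$ on $[0,\frac12]$ and $\bar u=\Gamma(1)$ on $(\frac12,1]$. Again (6) holds.

*Proposition 1:* In Example 2, let $S$ be a continuous map from a neighborhood of $\bar u$ into $G^{-1}(0)$ with $\|S(u)-u\|_1\le C|G(u)|$. Then $S$ cannot be written as $S(u)(t)=\psi_u(t,u(t))$ with all $\psi_u$ in one compact subset of $L^1([0,1],C(U,\mathbb R^3))$.

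This rules out, for instance, any fixed package of needle variations that depends continuously on finitely many parameters ranging over a compact set.

## IV. A LIPSCHITZ LYAPUNOV THEOREM

Let $\mathcal B$ be the set of $\phi\in L^1([0,1],\mathbb R^d)$ with $|\phi|\le1$ a.e.

*Theorem 3:* For every $\eta>0$ there is a Lipschitz map $E:\mathcal B\times[0,1]\to\mathcal M$, with Lipschitz constant depending only on $\eta$, such that

$$|E(\phi,\delta)|=\delta,\qquad\Big|\int_{E(\phi,\delta)}\phi-\delta\int\phi\Big|\le\eta\,\delta. \tag{9}$$

It is essential for us that the error is relative to $\delta$ while the Lipschitz constant does not depend on $\delta$.

*Remark 2:* (a) With $\eta=0$ even continuity is impossible. Let $d=1$ and $E_0=E(0,\frac12)$. For $\phi=s1_{E_0}$ with $s>0$, (9) would force $|E(\phi,\frac12)\cap E_0|=\frac14$.

(b) For $d=1$ and $\eta<\frac12$, the sets $E(\phi,\frac12)$ cannot form a relatively compact family. Otherwise Schauder's theorem would give $\phi=1_{E(\phi,1/2)}$, contradicting (9). Theorem 3 is thus related to the Lipschitz maps without approximate fixed points found by Lin and Sternfeld [12].

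Regard $[0,1]$ as a probability space and fix independent random variables $\xi_1,\xi_2,\dots$ on it, each uniform on $[0,1]$. Let $P_j$ be the conditional expectation given $\xi_j$. We shall build $E$ from sets $\{\xi_j<w_j\}$, using only those $\xi_j$ that are almost uncorrelated with $\phi$. The next lemma measures the correlations in a Lipschitz way.

*Lemma 2:* Let $0<\eta<1$. To each $\phi\in\mathcal B$ with $\int\phi=0$ one can assign a summable sequence $s_j(\phi)\ge0$, $j\ge1$, such that

$$\sum_j|s_j(\phi)-s_j(\phi')|\le L_0\|\phi-\phi'\|_1,$$

$$\Big|\int_{\{\xi_j<w\}}\phi\Big|\le2\eta w+s_j(\phi)\qquad\forall\,j\ge1,\ w\in[0,1],$$

where $L_0$ depends only on $\eta$.

One would like to take $s_j=|\{|P_j\phi|>2\eta\}|$, with a smoothed threshold. The obstacle is that a point lying in many of these sets influences many $s_j$ at once. We discard such points, detecting them by a test with a lower threshold. That test has the same defect and is repaired in the same way, and so on. The resulting infinite recursion is a contraction.

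*Proof. Step 1: the thresholds.* For $i\ge0$ put

$$\theta_i=\eta(1+2^{-i}),\qquad\Delta_i=(\theta_i-\theta_{i+1})/3,\qquad c_i=2^ic_0,$$

$$p_i=\exp(2\eta^{-2}+1-c_i),\qquad K_i=(2c_i+3)/\Delta_i,$$

where $c_0\ge2$ is so large that $16K_0p_0\le1$. Then $K_i\le4^iK_0$ and $p_i\le4^{-i}p_0$. Consequently $2K_ip_i\le\frac18$ and $p_i\le\Delta_i$.

Let $X_i(\phi)$ be the set of sequences $\zeta=(\zeta_j)_{j\ge1}$ in which $\zeta_j$ is a measurable function of $\xi_j$ and

$$1_{\{|P_j\phi|\ge\theta_i\}}\le\zeta_j\le1_{\{|P_j\phi|>\theta_{i+1}\}}.$$

The functions $P_j\phi$ are the projections of $\phi$ onto mutually orthogonal subspaces of $L^2$, namely the mean zero functions of $\xi_j$. Hence $\sum_j\|P_j\phi\|_2^2\le1$, and Chebyshev's inequality gives

$$\|\zeta\|:=\sum_j\|\zeta_j\|_1\le\eta^{-2}\qquad\forall\,\zeta\in X_i(\phi).$$

Each $X_i(\phi)$ is nonempty, and complete for this norm.

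*Step 2: a map from $X_{i+1}(\phi)$ to $X_i(\phi)$.* For $\zeta\in X_{i+1}(\phi)$ set

$$Z=\sum_j\zeta_j,\qquad W=\min\{1,(c_i+1-Z)^+\}.$$

By independence and the inequality $e^a\le1+2a$ on $[0,1]$,

$$P_j1_{\{Z>c_i\}}\le|\{Z-\zeta_j>c_i-1\}|\le e^{1-c_i}\prod_l\int e^{\zeta_l}\le p_i. \tag{10}$$

Since $W=1$ on $\{Z\le c_i\}$, it follows that $|P_j(W\phi)-P_j\phi|\le p_i\le\Delta_i$. Define

$$\Phi_i(\phi,\zeta)_j:=\min\big\{1,\ \Delta_i^{-1}\big(|P_j(W\phi)|-\theta_{i+1}-\Delta_i\big)^+\big\}.$$

This function equals $1$ where $|P_j\phi|\ge\theta_i$ and vanishes where $|P_j\phi|\le\theta_{i+1}$. Therefore $\Phi_i(\phi,\zeta)\in X_i(\phi)$. Moreover, $\zeta_j=1$ wherever $\Phi_i(\phi,\zeta)_j\ne0$.

*Step 3: the Lipschitz estimate.* Take a second pair $\phi'$ and $\zeta'\in X_{i+1}(\phi')$, with corresponding $Z',W'$. By the last observation,

$$|\Phi_i(\phi,\zeta)_j-\Phi_i(\phi',\zeta')_j|\le\Delta_i^{-1}(\zeta_j+\zeta_j')\,P_j|W\phi-W'\phi'|.$$

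Integrating and summing over $j$, we obtain

$$\|\Phi_i(\phi,\zeta)-\Phi_i(\phi',\zeta')\|\le\Delta_i^{-1}\int(Z+Z')\,|W\phi-W'\phi'|.$$

Now

$$|W\phi-W'\phi'|\le\min\{W,W'\}\,|\phi-\phi'|+|W-W'|,$$

and $(Z+Z')\min\{W,W'\}\le2c_i+2$. Where $W\ne W'$, we have $\min\{Z,Z'\}<c_i+1$ and $\max\{Z,Z'\}>c_i$. At such points $Z+Z'\le2c_i+2+|Z-Z'|$. Since $|W-W'|\le\min\{1,|Z-Z'|\}$, this gives

$$(Z+Z')\,|W-W'|\le(2c_i+3)\sum_j|\zeta_j-\zeta_j'|\,\big(1_{\{Z>c_i\}}+1_{\{Z'>c_i\}}\big).$$

By (10), the integral of the right-hand side is at most $2p_i(2c_i+3)\|\zeta-\zeta'\|$. Altogether,

$$\|\Phi_i(\phi,\zeta)-\Phi_i(\phi',\zeta')\|\le4^iK_0\|\phi-\phi'\|_1+\tfrac18\|\zeta-\zeta'\|. \tag{11}$$

*Step 4: passage to the limit.* Let $D_\nu(\phi)\subset X_0(\phi)$ be the image of $X_\nu(\phi)$ under $\Phi_0(\phi,\cdot)\circ\dots\circ\Phi_{\nu-1}(\phi,\cdot)$. These sets are nonempty and decrease with $\nu$. By (11), any element of $D_\nu(\phi)$ and any element of $D_\nu(\phi')$ are at distance at most

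$$2K_0\|\phi-\phi'\|_1+2\eta^{-2}8^{-\nu}.$$

Thus the closures of the sets $D_\nu(\phi)$ meet in a single point $\zeta(\phi)\in X_0(\phi)$, and $\phi\mapsto\zeta(\phi)$ is $2K_0$-Lipschitz.

Put $s_j(\phi)=\int\zeta_j(\phi)$. Since $\theta_0=2\eta$ and $|P_j\phi|\le1$, we have $|P_j\phi|\le2\eta+\zeta_j(\phi)$. Integrating over $\{\xi_j<w\}$ completes the proof. $\square$

The next step shifts and rescales the tail of a sequence in $\ell^1$. A device of this kind is used to retract the ball of $\ell^1$ onto its sphere [13].

*Lemma 3:* Let $0<\eta<1$. There is a Lipschitz map $D:\mathcal B\times[0,\eta]\to\mathcal M$, with constant depending only on $\eta$, such that

$$\Big|\int_{D(\phi,\sigma)}\phi-\sigma\int\phi\Big|\le7\eta\sigma.$$

*Proof.* Let $\phi^0=\frac12(\phi-\int\phi)$. Put $s_0=1$, $s_j=s_j(\phi^0)$ for $j\ge1$, and $\tau_j=\sum_{l\ge j}s_l$. For $j\ge1$ define

$$w_j=\eta^{-1}\big(\min\{\tau_{j-1},\eta\sigma\}-\min\{\tau_j,\eta\sigma\}\big).$$

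Then $w_j\ge0$ and $\sum_jw_j=\sigma$. If $w_j>0$, then $\tau_j<\eta\sigma$. Hence $\sum_{j:\,w_j>0}s_j\le\eta\sigma$.

Let $\theta$ be constant on each interval $I_j=(2^{-j-1},2^{-j}]$, $j\ge0$, with integral $s_j$ there. Then $\eta w_j=\int_{I_{j-1}}\theta^{[\eta\sigma]}$. By Lemmas 1 and 2, the sequence $(w_j)\in\ell^1$ is a Lipschitz function of $(\phi,\sigma)$. Therefore so is the set

$$D(\phi,\sigma):=\bigcup_{j\ge1}\{\xi_j<w_j\}.$$

Lemma 2 also gives

$$\Big|\sum_j\int_{\{\xi_j<w_j\}}\phi-\sigma\int\phi\Big|=2\Big|\sum_j\int_{\{\xi_j<w_j\}}\phi^0\Big|\le6\eta\sigma.$$

Finally, $|D|\ge1-e^{-\sigma}$ by independence, so that

$$\Big\|\sum_j1_{\{\xi_j<w_j\}}-1_D\Big\|_1=\sigma-|D|\le\sigma^2/2\le\eta\sigma.\qquad\square$$

*Proof of Theorem 3.* We may assume $\eta<1$. Choose $\nu$ with $(1-\eta)^\nu\le\eta$, and define $\sigma$ by $(1-\sigma)^\nu=1-(1-\eta)\delta$. Then $\sigma\in[0,\eta]$, and $\sigma$ is a Lipschitz function of $\delta$. Set

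$$F_0=[0,1],\qquad F_{l+1}=F_l\setminus D(\phi1_{F_l},\sigma).$$

By Lemma 3, $\big|\int_{F_{l+1}}\phi-(1-\sigma)\int_{F_l}\phi\big|\le7\eta\sigma$. Summing the resulting geometric series, we find that $F=[0,1]\setminus F_\nu$ satisfies

$$\Big|\int_F\phi-(1-\eta)\delta\int\phi\Big|\le7\eta\delta,\qquad\text{hence}\qquad\Big|\int_F\phi-\delta\int\phi\Big|\le8\eta\delta.$$

The set $F$ is a Lipschitz function of $(\phi,\delta)$.

Apply this construction to the $\mathbb R^{d+1}$-valued function $\frac12(\phi,1)$. The resulting $F$ satisfies $\big||F|-\delta\big|\le16\eta\delta$ and $\big|\int_F\phi-\delta\int\phi\big|\le16\eta\delta$. Put

$$E=F^{[\min\{\delta,|F|\}]}\cup([0,1]\setminus F)^{[(\delta-|F|)^+]}.$$

This set has measure $\delta$, is Lipschitz in $(\phi,\delta)$ by Lemma 1, and satisfies (9) with $32\eta$ in place of $\eta$. Since $\eta$ is arbitrary, the theorem follows. $\square$

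By rescaling, Theorem 3 holds on any interval $J$, with $\delta|J|$ as the measure of the set and $\eta\delta|J|$ as the error.

## V. PROOFS OF THE MAIN RESULTS

By (H1), all trajectories stay in a closed ball $Q$. By (H2), (H3) and Gronwall's lemma, $u\mapsto x_u$ is Lipschitz from $\mathcal U$ to $C([0,1],\mathbb R^n)$. Hence $G$ and $q$ are Lipschitz.

Let $Y_u(t,s)$ be the transition matrix of $\dot y=f_x(x_u,u)y$. It is bounded and Lipschitz in $(t,s)$, uniformly in $u$. Put

$$a_u(t,v):=h'(x_u(1))\,Y_u(1,t)\,f(x_u(t),v),\qquad(t,v)\in[0,1]\times U.$$

There is $\Lambda\ge1$, independent of $u$, such that

$$|a_u|\le\Lambda,\qquad|a_u(t,v)-a_u(t',v')|\le\Lambda\big(|t-t'|+|v-v'|\big).$$

As $f_x$ is uniformly continuous on $Q\times U$, the maps $u\mapsto Y_u$ and $u\mapsto a_u$ are uniformly continuous for the supremum norm. Furthermore,

$$\mathcal A(u)=\Big\{\int\big(a_u(t,v(t))-a_u(t,u(t))\big)\,dt:\ v\in\mathcal U\Big\}.$$

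So the convex compact set $\mathcal A(u)$ depends continuously on $u$ in the Hausdorff distance. In particular, $\mathcal U_\rho$ is a neighborhood of $\bar u$ whenever $2\rho B\subset\mathcal A(\bar u)$.

*Lemma 4:* There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $u,v,v'\in\mathcal U$ and $t\in[0,1]$, the quantities

$$\Big|x_{v'}(t)-x_v(t)-\int_0^tY_u(t,s)\big(f(x_u,v')-f(x_u,v)\big)\,ds\Big|,$$

$$\Big|G(v')-G(v)-\int\big(a_u(s,v'(s))-a_u(s,v(s))\big)\,ds\Big|$$

do not exceed $\omega(\|v-u\|_1+\|v'-u\|_1)\,d_0(v,v')$.

*Proof.* The difference $y=x_{v'}-x_v$ solves

$$\dot y=F(t)y+f(x_v,v')-f(x_v,v),\qquad F=\int_0^1f_x(x_v+\tau y,v')\,d\tau.$$

Let $\|v-u\|_1+\|v'-u\|_1\to0$. Then $F-f_x(x_u,u)\to0$ in $L^1$, so the transition matrix of $F$ approaches $Y_u$ uniformly. The forcing term vanishes outside $\{v\ne v'\}$ and approaches $f(x_u,v')-f(x_u,v)$ uniformly. Both convergences are uniform in $u$, and the first estimate follows by variation of constants.

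For the second, write $G(v')-G(v)=\big(\int_0^1h'(x_v(1)+\tau y(1))\,d\tau\big)y(1)$. Then use the uniform continuity of $h'$ on $Q$ and the bound $|y(1)|\le\mathrm{const}\cdot d_0(v,v')$. $\square$

*Proof of Theorem 1.* We erase $u$ on a small set where it takes representative values. On that set we write a step control with the same statistics, and then adjust the lengths of its steps.

Fix $\kappa_0\in(1/\rho,\kappa)$ and a convex polytope between $\kappa_0^{-1}B$ and $\rho B$. Triangulate its boundary, and let $V\subset\rho B$ be the set of vertices. This yields piecewise linear functions $\alpha_e:\mathbb R^k\to\mathbb R_+$, $e\in V$, and a constant $K$ such that

$$\sum_e\alpha_e(z)\,e=z,\qquad\sum_e\alpha_e(z)\le\kappa_0|z|,\qquad\sum_e|\alpha_e(z)-\alpha_e(z')|\le K|z-z'|.$$

Choose $\eta>0$ with

$$9K\eta\le\tfrac12,\qquad(4+9K/\kappa_0)\,\eta\le1/\kappa_0-1/\kappa. \tag{12}$$

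*Step 1: discretization.* Take $b_1,\dots,b_M\in U$ and a Lipschitz partition of unity $\chi_1,\dots,\chi_M$ on $U$ such that $|v-b_l|\le\eta/(2\Lambda)$ whenever $\chi_l(v)>0$. Divide $[0,1]$ into $N\ge2M\Lambda/\eta$ equal intervals $J_j$ and pick $t_j\in J_j$.

For $\mu\in\mathbb R^{N\times M}$ put

$$|\mu|_1=\sum_{j,l}|\mu_{jl}|,\qquad A_u\mu=\sum_{j,l}\mu_{jl}\,a_u(t_j,b_l).$$

Let $\Pi$ be the polytope of all $\mu\ge0$ with $\sum_l\mu_{jl}=1/N$ for each $j$. For $v\in\mathcal U$ and $E\in\mathcal M$ define

$$\lambda(v,E)_{jl}=\int_{E\cap J_j}\chi_l(v(t))\,dt,\qquad\lambda(v)=\lambda(v,[0,1])\in\Pi.$$

The map $v\mapsto\lambda(v)$ is Lipschitz, and

$$\Big|\int_Ea_u(t,v(t))\,dt-A_u\lambda(v,E)\Big|\le\eta|E|. \tag{13}$$

*Step 2: directions.* For each $e\in V$ we construct a Lipschitz map $\mu^e:\mathcal U_\rho\to\Pi$ with

$$|A_u(\mu^e(u)-\lambda(u))-e|\le6\eta. \tag{14}$$

Let $\Pi_0$ be a finite $\eta/\Lambda$-net of $\Pi$ for the norm $|\cdot|_1$. For $\mu\in\Pi_0$ set $d_\mu(u)=|A_u(\mu-\lambda(u))-e|$. If $u\in\mathcal U_\rho$, then $e\in\mathcal A(u)$, and (13) gives $\min_{\mu\in\Pi_0}d_\mu(u)\le3\eta$.

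Each $d_\mu$ is bounded and uniformly continuous. By infimal convolution, it is uniformly within $\eta$ of a Lipschitz function $\tilde d_\mu$. On $\mathcal U_\rho$ the weights $(5\eta-\tilde d_\mu(u))^+$ have sum at least $\eta$, and each vanishes unless $d_\mu(u)<6\eta$. We let $\mu^e(u)$ be the corresponding weighted mean of the points of $\Pi_0$.

*Step 3: a family of needle variations.* On each $J_j$ apply Theorem 3, with accuracy $\eta/(\Lambda\sqrt M)$, to $\phi=(\chi_1(u),\dots,\chi_M(u))$. We obtain sets $E_j\subset J_j$ of measure $\delta/N$ that are Lipschitz in $(u,\delta)$. Their union $E$ satisfies $|\lambda(u,E)-\delta\lambda(u)|_1\le\eta\delta/\Lambda$. By (13),

$$\Big|\int_Ea_u(t,u(t))\,dt-\delta A_u\lambda(u)\Big|\le2\eta\delta. \tag{15}$$

For $u\in\mathcal U_\rho$, $\delta\in[0,1]$ and $|z|\le\delta/\kappa_0$, put

$$\pi(z)=\delta\lambda(u)+\sum_e\alpha_e(z)\big(\mu^e(u)-\lambda(u)\big).$$

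Then $\pi(z)\in\delta\Pi$, because $\sum_e\alpha_e(z)\le\delta$. Cut each $E_j$, from left to right, into consecutive pieces $F_{j1}(z),\dots,F_{jM}(z)$ of measures $\pi_{j1}(z),\dots,\pi_{jM}(z)$. Define

$$v(u,\delta,z)=b_l\ \text{ on }F_{jl}(z),\qquad v(u,\delta,z)=u\ \text{ outside }E.$$

Each piece is a difference of two initial parts of $E_j$. By Lemma 1, $v$ is therefore Lipschitz in $(u,\delta,z)$. Also $d_0(v,u)\le\delta$.

*Step 4: the effect of the variations.* Choose $\delta_0\in(0,1]$ with $4M\omega(2\delta_0\operatorname{diam}U)\le\eta$. Fix $u\in\mathcal U_\rho$ and $\delta\le\delta_0$, and write

$$v_z=v(u,\delta,z),\qquad H(z)=G(v_z)-G(u)-z.$$

We claim that

$$|H(0)|\le4\eta\delta,\qquad|H(z)-H(z')|\le9K\eta\,|z-z'|. \tag{16}$$

The integral $\int_Ea_u(t,v_0(t))\,dt$ differs from $\delta A_u\lambda(u)$ by at most $\Lambda\delta/N\le\eta\delta$. Together with (15) and Lemma 4, this proves the first inequality.

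For the second, note that $|\pi(z)-\pi(z')|_1\le2K|z-z'|$. Hence

$$d_0(v_z,v_{z'})\le\sum_{j,l}|F_{jl}(z)\triangle F_{jl}(z')|\le2M|\pi(z)-\pi(z')|_1\le4MK|z-z'|.$$

By Lemma 4, $G(v_z)-G(v_{z'})$ differs by at most $K\eta|z-z'|$ from

$$\sum_{j,l}\int\big(1_{F_{jl}(z)}-1_{F_{jl}(z')}\big)\,a_u(t,b_l)\,dt.$$

Replacing $a_u(t,b_l)$ by $a_u(t_j,b_l)$ changes this sum by at most $(\Lambda/N)\,4MK|z-z'|\le2K\eta|z-z'|$, and turns it into $A_u(\pi(z)-\pi(z'))$. By (14), the latter is within $6K\eta|z-z'|$ of $z-z'$. This proves (16).

*Step 5: solving the equation.* Set $\varepsilon=\delta_0/\kappa$. Given $(u,c)$ as in the theorem, take $\delta=\kappa|c-G(u)|$. By (12) and (16), the map

$$z\mapsto c-G(u)-H(z)=z+c-G(v(u,\delta,z))$$

sends the ball $\{|z|\le\delta/\kappa_0\}$ into itself and is a $\frac12$-contraction. Let $z$ be its fixed point and define $\Psi(u,c)=v(u,\delta,z)$. Then (7) holds.

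Let $(u',c')$ be another pair, with corresponding $\delta'$ and $z'$. We may assume $\delta\le\delta'$. Then $z$ lies in the domain of the second contraction, so

$$|z-z'|\le2\,|c'-G(v(u',\delta',z))|\le2|c-c'|+2\,|G(v(u,\delta,z))-G(v(u',\delta',z))|.$$

Since $G$, $v$ and $(u,c)\mapsto\delta$ are Lipschitz, so are $z$ and $\Psi$. $\square$

*Proof of Theorem 2.* Choose $\rho$ with $2\rho B\subset\mathcal A(\bar u)$, and let $\Psi$ be given by Theorem 1 with $\kappa=2/\rho$. By (7), there is $C_1$ such that $\|x_{\Psi(v,0)}-x_v\|_\infty\le C_1|G(v)|$ for $v$ near $\bar u$. Let $C_2$ bound all $|g_i'|$ on $Q$. By (8) and compactness, there is $\sigma>0$ such that

$$g_i'(\bar x(t))\bar y(t)\le-2\sigma\quad\text{whenever }t\in T_i\text{ and }g_i(\bar x(t))\ge-\sigma.$$

Fix $\eta>0$ with $\eta\,(1+C_2(1+2C_1))\le\sigma$.

Let $\bar v\in\mathcal U$ generate $\bar y$ in (5), and put $\phi_u=f(x_u,\bar v)-f(x_u,u)$. These functions are bounded by a common constant $b>0$, and $u\mapsto\phi_u\in L^1$ is Lipschitz. Apply Theorem 3 to $\phi_u/b$, with accuracy $1/N$, on each of $N$ equal subintervals. We obtain a set $E$ of measure $\delta$, Lipschitz in $(u,\delta)$, with

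$$\Big|\int_0^t(1_E-\delta)\,\phi_u\Big|\le3b\delta/N\qquad\forall\,t\in[0,1].$$

Integration by parts gives

$$\Big|\int_0^tY_u(t,s)\,(1_E-\delta)\,\phi_u\,ds\Big|\le C_3\,\delta/N,$$

where $C_3$ does not depend on $N,u,\delta,t$. Also, $\int_0^tY_u(t,s)\phi_u\,ds\to\bar y(t)$ uniformly as $u\to\bar u$.

Let $u_\delta$ equal $\bar v$ on $E$ and $u$ elsewhere. Fix $N$ large enough. By Lemma 4 and the equality $h'(\bar x(1))\bar y(1)=0$, all $(u,\delta)$ close to $(\bar u,0)$ satisfy

$$\|x_{u_\delta}-x_u-\delta\bar y\|_\infty\le\eta\delta,\qquad|G(u_\delta)-G(u)|\le\eta\delta. \tag{17}$$

Now take $\delta=q(u)/\eta$ and define $S(u)=\Psi(u_\delta,0)$. This map is well defined and Lipschitz near $\bar u$, and $G(S(u))=0$. By (17), $|G(u_\delta)|\le2\eta\delta$. Therefore $d_0(S(u),u)\le(1+2\kappa\eta)\delta$, and $x=x_{S(u)}$ satisfies

$$\|x-x_u-\delta\bar y\|_\infty\le(1+2C_1)\eta\delta.$$

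It remains to check (3). For $u$ in a small enough neighborhood of $\bar u$, the following holds for all $i$ and $t\in T_i$. If $g_i(\bar x(t))<-\sigma$, then $g_i(x(t))<0$ by uniform continuity. Otherwise, $g_i'(\cdot)\bar y(t)\le-\sigma$ on the segment joining $x_u(t)$ to $x(t)$, and the mean value theorem gives

$$g_i(x(t))\le\eta\delta-\sigma\delta+C_2(1+2C_1)\eta\delta\le0.\qquad\square$$

*Proof of Corollary 1.* With $a(t,v)=h'e^{(1-t)A}b(v)$, we have $G(v)-G(u)=\int(a(t,v(t))-a(t,u(t)))\,dt$. Thus $\mathcal A(u)=G(\mathcal U)-G(u)$. Choose $\rho$ with $2\rho B\subset G(\mathcal U)$, so that $\{|G|\le\rho\}\subset\mathcal U_\rho$. Let $\Psi$ and $\varepsilon\le\rho$ be given by Theorem 1, and fix $\bar u\in G^{-1}(0)$.

For $u\in\mathcal U$ set $\delta=\min\{1,|G(u)|/\varepsilon\}$. Apply Theorem 3 to a fixed multiple of $a(\cdot,\bar u)-a(\cdot,u)$, whose integral is $-G(u)$ before scaling. Let $u'$ equal $\bar u$ on the resulting set of measure $\delta$, and $u$ elsewhere. If the accuracy is small enough, then

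$$|G(u')|\le(1-\delta)|G(u)|+\varepsilon/2\le\varepsilon.$$

Hence $u\mapsto\Psi(u',0)$ is defined on all of $\mathcal U$. It is Lipschitz, takes values in $G^{-1}(0)$, and fixes this set. $\square$

*Proof of Proposition 1.* Let $0<\delta<\varepsilon/2$, and divide $I=[0,\frac12+\varepsilon]$ into $N$ intervals $I_j$ of equal length $\ell$. Put

$$Y=\Big\{y\in[0,1]^N:\ \ell\sum_jy_j=\varepsilon-\delta\Big\}.$$

For $y\in Y$, let $u_y=\Gamma(y_j)$ on $I_j$ and $u_y=\Gamma(1)$ outside $I$. Then $G(u_y)=-\delta$. We fix $\varepsilon$ so small that $u_y$ lies in the domain of $S$ for all $\delta$, $N$ and $y$. This is possible because the intervals with $y_j>\sqrt\varepsilon$ have total length at most $\sqrt\varepsilon$.

Let $\bar y_j$ be the mean over $I_j$ of the first component of $S(u_y)$, and put $p_j(y)=(\bar y_j-y_j)^+$. These functions are continuous, and $p_j(y)=0$ if $y_j=1$. Since the first component cannot increase outside $I$,

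$$\delta\le\ell\sum_jp_j(y)\le C\delta.$$

By Brouwer's theorem, the map $y\mapsto\operatorname{proj}_Y(y+p(y))$ has a fixed point $y$. This point maximizes $\langle p(y),\cdot\rangle$ on $Y$. The value $p^*=\max_jp_j(y)>0$ is attained at an index $l$ with $y_l<1$. Hence $p_j(y)=p^*$ whenever $y_j>0$, since otherwise we could move mass from $j$ to $l$. The intervals with $y_j>0$ have total length at least $\varepsilon/2$, and so

$$p^*\le2C\delta/\varepsilon.$$

Suppose that $S(u)(t)=\psi_u(t,u(t))$ with all $\psi_u$ in a compact set. Given $\delta$, choose $N$ so large that every $\psi_u$ is within $\delta/4$, in $L^1(I,C(U,\mathbb R^3))$, of its averages over the $I_j$. Then $S(u_y)$ is within $\delta/4$ in $L^1(I)$ of a function that is constant on each $I_j$. Projecting these constants onto $U$, we see that $S(u_y)$ is within $\delta/2$ of a function equal to some $\Gamma(y_j')$ on each $I_j$. Now

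$$p_j\le\min\{p^*,|y_j'-y_j|\}+|\bar y_j-y_j'|.$$

Summing over $j$, we obtain

$$\delta\le(p^*)^{1-\alpha}\,\ell\sum_j|y_j'-y_j|^\alpha+\frac\delta2\le\Big(\frac{2C\delta}{\varepsilon}\Big)^{1-\alpha}\frac{(C+1)\delta}{b_0}+\frac\delta2.$$

This is false for small $\delta$. $\square$

## VI. CONCLUSIONS

For dynamics that are Lipschitz in the control, the condition that yields the distance estimate (4) also yields a Lipschitz correction, whatever the compact control set. Locally, inequality constraints can be included under condition (8). The correction is a needle variation whose support is chosen by Theorem 3, and Proposition 1 shows that a compact family of variations would not suffice in general.

Two questions remain. We do not know the optimal growth of the Lipschitz constant in Theorem 3 as $\eta\to0$. Also, our proof of Theorem 1 uses the regularity of $a_u$ in time, so it does not cover dynamics that are merely measurable in $t$.
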